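# Learning Regular Languages over Large Ordered Alphabets with a Nearly Optimal Number of Equivalence Queries

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study learning, from a minimally adequate teacher, a regular language over $[1,\sigma]$ whose minimum DFA has $n$ states and $k$ transition boundaries. The algorithm of Chubachi et al. asks up to $n+k$ equivalence queries. For every fixed $\eta>0$, we reduce this to $k/2+\eta\min\{n,k\}+\mathrm{O}(\log\log n)$. The bound on membership queries does not increase, and it falls from quadratic to almost linear in $n$ when $k$ is small. We also show that the coefficient $1/2$ and the term $\log\log n$ are unavoidable with polynomially many membership queries.**

## 1. Introduction

Angluin [1] showed that regular languages can be learned in polynomial time from a *minimally adequate teacher (MAT)*, who answers *membership queries (MQs)* and *equivalence queries (EQs)*. Her algorithm and its refinement by Rivest and Schapire [2] examine every letter at every state, which is too expensive for a large alphabet. Mens and Maler [3] avoided this cost for ordered alphabets by assuming that the teacher returns least counterexamples.

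Chubachi, Diptarama, Yoshinaka and Shinohara [4] removed that assumption. Let the alphabet be $[1,\sigma]$, let the minimum DFA have $n$ states and $k$ transition boundaries, and let $m$ bound the length of counterexamples. Their learner asks

$$n+k\ \text{ EQs}\qquad\text{and}\qquad \mathrm{O}\big((n+k)(n+\log m)+k\log\sigma\big)\ \text{ MQs}.$$

Later work has mainly enlarged the class of targets. It covers symbolic automata over general algebras [5], [6], residual symbolic automata [7], symbolic Mealy automata [8], and automata over the rationals [9]. These EQ bounds are all at least linear in $n$, and we know of no improvement on [4] in its own setting. For ordinary DFAs, Balcázar et al. [10] and Bshouty et al. [11] showed how to save EQs by asking more MQs, but their learners again examine every letter.

This paper shows that the states can be learned almost without counterexamples, and that essentially one counterexample suffices for every two boundaries. Fix a small constant $\eta>0$ and put $\kappa=k+\log\log(n+3)$. Our deterministic polynomial-time learner knows neither $n$ nor $k$, and it asks

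$$\frac k2+\eta\min\{n,k\}+\mathrm{O}(\log\log n)\ \text{ EQs}\quad\text{and}\quad \mathrm{O}\big(\kappa(n+\log m)+\kappa^{1-\eta}n^{1+\eta}+k\log\sigma\big)\ \text{ MQs}.$$

For $k=\sqrt n$, for instance, the number of EQs drops from about $n$ to about $\sqrt n/2$, and the term $n^2$ in the number of MQs becomes $n^{(3+\eta)/2}$. For $k=n$, the number of EQs drops from $2n$ to about $n/2$. A variant with more MQs asks only $\lfloor k/2\rfloor+\mathrm{O}(\log\log n)$ EQs, and we prove a matching lower bound.

We borrow closed and consistent tables from [1], binary search on a counterexample from [2], and binary search for boundaries from [4]. Testing a hypothesis by MQs before submitting it is also an established idea [10], [11], [12], which goes back to conformance testing [13]. Our contribution is a particular test, which uses only repetitions of the two extreme letters $1$ and $\sigma$. It is cheap, and a hypothesis that passes it can be refuted only by revealing two new boundaries or many new states.

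## 2. Preliminaries

We write $[a,b]$ for the set of integers from $a$ to $b$, and $\varepsilon$ for the empty string. Throughout, $\Sigma=[1,\sigma]$ with $\sigma\ge2$. For a letter $a$, the string $a^j$ consists of $j$ copies of $a$. Logarithms are binary.

### 2.1. DFA on an Integer Alphabet

Fix a regular target $L_*\subseteq\Sigma^*$, and let $\mathrm{MEM}(w)\in\{+,-\}$ tell whether $w\in L_*$. Strings $x,x'$ are *equivalent* if $\mathrm{MEM}(xy)=\mathrm{MEM}(x'y)$ for all $y$. The equivalence classes correspond to the $n$ states of the minimum DFA.

**Definition 1** ([4]). A letter $c\ge2$ is a *boundary* of a string $x$ if $\mathrm{MEM}(x\cdot(c-1)\cdot y)\neq\mathrm{MEM}(x\cdot c\cdot y)$ for some $y$. We call $y$ a *witness*.

Thus $c$ is a boundary of $x$ exactly when $c-1$ and $c$ lead to different states from the state that $x$ reaches in the minimum DFA. We let $k$ be the number of boundaries summed over all $n$ states, and put

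$$\lambda=\log\log(n+3)\ge1,\qquad\kappa=k+\lambda.$$

We need one classical fact.

**Lemma 1** (Moore [14]). Let $Z$ be a finite set, $f:Z\to Z$, and $o$ any function on $Z$. If $o(f^j(z))\ne o(f^j(z'))$ for some $j\ge0$, then this holds for some $j<|Z|$.

### 2.2. MAT Learning

An MQ on $w$ returns $\mathrm{MEM}(w)$. An EQ on a hypothesis $H$ returns *yes* if $L(H)=L_*$, which ends the learning. Otherwise it returns an arbitrary string that $H$ misclassifies. We let $m$ be the maximum of $2$ and the lengths of the counterexamples received so far. The learner knows $\sigma$ and stores all answers, so it never repeats an MQ. Our hypotheses are DFAs written with intervals as edge labels.

## 3. Learning with Few Equivalence Queries

Fix a rational $\eta\in(0,1/2]$. Constants hidden in $\mathrm O$-notation may depend on $\eta$. Let $\beta=2+1/(1-2^{-\eta})$, fix an integer $D\ge28\beta/\eta$, and define

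$$\varphi(r,\tau)=\big\lceil D\big(1+(r/\tau)^{1+\eta}\big)\big\rceil .$$

This function decides how far the learner looks ahead.

### 3.1. Unary Observation Tables

The learner has two growing finite sets of strings $P$ and $V$, both initially $\{\varepsilon\}$. For each $a\in\{1,\sigma\}$ it keeps a separate table, which is used to guess $\mathrm{MEM}(pa^jv)$ for all $p\in P$, $j\ge0$ and $v\in V$. We fix $a$ in this subsection.

**Definition 2.** A *predictor* $A$ consists of a finite state set $Z$ and maps $f:Z\to Z$, $\iota:P\to Z$ and $o:Z\to\{+,-\}^V$. Its *prediction* on a triple $(p,j,v)$ is
$$A(p,j,v)=o(f^j(\iota(p)))(v).$$
The prediction is *correct* if it equals $\mathrm{MEM}(pa^jv)$.

The minimum DFA yields an $n$-state predictor that is always correct. A predictor for larger sets $P',V'$ is also one for $P,V$ by restriction.

**Definition 3.** A *unary table* consists of

- an integer $n_p\ge0$ for each $p\in P$;
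- a list $W$ of *generators*, each of the form $a^tv$ with $v\in V$, which includes every member of $V$;
- an integer $m_w\ge1$ for each $w\in W$;
- an integer $\Delta\ge1$, called the *slack*.

Its row indices are the $pa^i$ with $p\in P$ and $0\le i\le n_p+\Delta$, regarded as formal pairs $(p,i)$. Those with $i<n_p$ form the *core* $S$. Its column indices are the $a^jw$ with $w\in W$ and $0\le j<m_w$. The entry at $(x,e)$ is $\mathrm{MEM}(xe)$, and $\mathrm{row}(x)$ is the vector of entries of $x$. We write $r$ for the number of distinct rows and put $\tau=|P|+|W|$.

The entry at $(pa^i,a^ja^tv)$ is the correct value of the triple $(p,i+j+t,v)$. Entries are obtained by MQs, and clearly $r\le n$. Initially $n_\varepsilon=0$ and $m_\varepsilon=\Delta=1$. The table is repaired by two rules.

- **(U1)** If $\mathrm{row}(pa^{n_p})$ is not the row of any core element, increment $n_p$.
- **(U2)** Suppose that $x,x',xa,x'a$ are row indices, $\mathrm{row}(x)=\mathrm{row}(x')$, and the rows of $xa$ and $x'a$ differ at a column $a^jw$. Then increment $m_w$.

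Rule (U1) keeps the core rows pairwise distinct, so $|S|\le r$. In (U2) we must have $j=m_w-1$, since otherwise the column $a^{j+1}w$ would already separate $x$ from $x'$. The new column separates them, so (U2) increases $r$.

Suppose that neither rule applies. For $x=pa^i$ with $i\le n_p$, let $[x]$ be the core element with the same row. The *derived predictor* has state set $S$ and
$$f(s)=[sa],\qquad\iota(p)=[p],\qquad o(s)(v)=\mathrm{MEM}(sv).$$
Since (U2) does not apply, induction gives $\mathrm{row}(pa^i)=\mathrm{row}(f^i(\iota(p)))$ for all $i\le n_p+\Delta$. In particular, $r=|S|$.

To *stabilize* the table, apply the rules until neither applies, set $\Delta=\varphi(r,\tau)$, and repeat if $\Delta$ has changed. The slack may shrink, but only when every row occurs in the core. Hence $r$ never decreases. The process ends, because each rule increases $|S|$ or $r$ and the slack depends only on $r$ and $\tau$. We call the result *stable*.

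The next lemma says that a prediction can fail only if there are many more states. It is similar in spirit to Massey's length bound for shift registers [15].

**Lemma 2.** Let $A$ be derived from a stable table. Let $A'$ be a predictor that is correct on the triples of all entries of this table, but differs from $A$ on some triple $(p,j,v)$. Then there is $t>\Delta$ such that adding the columns $a^{t-\Delta}v,\dots,a^tv$, filled according to $A'$, gives more than $r+\Delta$ distinct rows. In particular, $A'$ has more than $r+\Delta$ states.

*Proof.* For a row index $x=p'a^i$, put $F(x,h)=A'(p',i+h,v)$. Let $s_h=f^h(\iota(p))$ be the states visited by $A$, and consider
$$F(p,j),\ F(s_0,j),\ F(s_1,j-1),\ \dots,\ F(s_j,0).\tag{1}$$
The first value is $A'(p,j,v)$. The last is a table entry and equals $A(p,j,v)$. So two adjacent values differ. Since $F(s_h,j-h)=F(s_ha,j-h-1)$ for $h<j$, we obtain an index $u$, equal to $p$ or to some $s_ha$, such that the sequences $F(u,\cdot)$ and $F(u',\cdot)$ differ for $u'=[u]$. Let $t$ be the first position where they differ.

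For $0\le i\le\Delta$, both $ua^i$ and $u'a^i$ are row indices. Their rows are equal, because (U2) does not apply. As $v$ is a column, it follows that $t>\Delta$.

Add the columns $a^{t-i}v$ in the order $i=\Delta,\dots,0$. The column $a^{t-i}v$ separates $ua^i$ from $u'a^i$. No original column does so, and by the minimality of $t$ no previously added column does so. Thus each of the $\Delta+1$ columns increases the number of distinct rows. Finally, the extended row of $p'a^i$ is determined by the state that $A'$ reaches from $p'$ in $i$ steps. This proves the last claim. □

Suppose the learner finds that $A$ is wrong on $(p,j,v)$. It then makes a *correction*, by carrying out this proof with the always correct predictor as $A'$.

1. Replace $j$ by the least exponent on which $A$ is wrong for these $p$ and $v$. Lemma 1, applied to the disjoint union of the two predictors, gives $j<2n$.
2. Evaluate (1) to find $u,u'$, and find $t$ by trying $0,1,2,\dots$. Lemma 1 gives $t<n$.
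3. Append the generator $w=a^{t-\Delta}v$ with $m_w=\Delta+1$, and stabilize.

Apart from filling the table, a correction takes $\mathrm O(n)$ MQs.

New members of $P$ and $V$ are inserted one at a time, with $n_p=0$ or $m_v=1$, and each insertion is followed by stabilization. The learner remembers the triples of all present and past entries. After any stabilization, it makes corrections as long as the derived predictor is wrong on a remembered triple. This ends because every correction increases $r$. We then call the table *settled*.

Every increase of $\sum_wm_w$ caused by (U2) or a correction is matched by at least the same increase of $r$. Hence
$$\sum_{p}n_p\le n,\qquad\sum_wm_w\le|V|+n.\tag{2}$$

**Definition 4.** A *jump* of a table is a time interval that starts when the table is stable, and during which $r$ grows by more than the slack at the start.

By Lemma 2, each correction is a jump. So is the interval between two settled moments, if the later predictor differs from the earlier one on a triple of the earlier sets $P,V$. Indeed, the later predictor is correct on all entries of the earlier table, and its number of states is the later value of $r$.

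### 3.2. Hypothesis Construction

The *color* of a string $x$ is the vector $\mathrm{col}(x)=(\mathrm{MEM}(xv))_{v\in V}$. Let $\mathrm{bd}(x)$ be the set of boundaries $c$ of $x$ that have a witness $y$ with both $(c-1)\cdot y$ and $c\cdot y$ in $V$. This set is determined by $\mathrm{col}(x)$, and it can only grow when $V$ grows.

The learner keeps a set $B$ of strings, initially empty, and a nonempty set $C_s$ of boundaries of each $s\in B$. It maintains two invariants.

- **(I1)** The members of $B$ have pairwise distinct colors.
- **(I2)** For each $s\in B$ we have $\mathrm{bd}(s)\subseteq C_s$, and either $\mathrm{bd}(s)=C_s$ or $|\mathrm{bd}(s)|\ge2$.

The set $C_s$ cuts $\Sigma$ into intervals. The one containing $c$ starts at $\mu(s,c)=\max\{b\in C_s\cup\{1\}\mid b\le c\}$. We define
$$P=\{\varepsilon\}\cup\{\,s\cdot e\mid s\in B,\ e\text{ is the first or last letter of an interval of }C_s\,\}.$$
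This set only grows when $B$ and the sets $C_s$ grow.

Boundaries are added by the operation $\mathrm{Record}(x,c,y)$. It requires that $x$ either belongs to $B$ or has a color that does not occur in $B$; in the latter case we start with $C_x=\emptyset$. It also requires that $c\notin C_x$ is a boundary of $x$ with witness $y$. Its steps are as follows.

1. If $|C_x|<2$, add $(c-1)\cdot y$ and $c\cdot y$ to $V$.
2. Add $x$ to $B$ and $c$ to $C_x$.
3. For every $s\in B$, add $\mathrm{bd}(s)$ to $C_s$.
4. Insert the new members of $P$ and $V$ into both tables and settle them.

This preserves (I1) and (I2), and increases $\sum_s|C_s|$. By (I1), the members of $B$ are inequivalent, so $\sum_s|C_s|\le k$ and $|B|\le\min\{n,k\}$. Outside Step 1, we will add at most one string to $V$ per member of $B$. Therefore
$$|P|\le4k+1,\qquad|V|\le1+\min\{3k,5n\}.\tag{3}$$

Let $A_1$ and $A_\sigma$ be the predictors derived from the two settled tables. From now on, $S$, $f$ and $\iota$ refer to $A_1$. We say that $B$ is *closed* if every $z\in S$ with $\mathrm{bd}(z)\ne\emptyset$ has the color of a member of $B$.

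**Definition 5.** Let $B$ be closed. For $z\in S$, let $\langle z\rangle$ be the member of $B$ with the color of $z$ if there is one, and $z$ itself otherwise. The *hypothesis* $H$ has state set $Q=B\cup\{\langle z\rangle\mid z\in S\}$. The states outside $B$ are called *plain*. The initial state is $q_\varepsilon=\langle\iota(\varepsilon)\rangle$, a state $q$ accepts if $\mathrm{MEM}(q)=+$, and
$$\delta(q,c)=\begin{cases}\langle f(q)\rangle&\text{if }q\text{ is plain},\\ \langle\iota(q\cdot\mu(q,c))\rangle&\text{if }q\in B.\end{cases}$$
For $p=s\cdot e\in P$ we put $q_p=\delta(s,e)$.

Plain states ignore the letter they read. By closedness and (I2), a state $q$ is plain exactly when $\mathrm{bd}(q)=\emptyset$. The states are pairwise inequivalent strings, so $|Q|\le n$.

**Definition 6.** The hypothesis *passes the test* if
$$\mathrm{col}\big(\delta(q_p,a^j)\big)(v)=A_a(p,j,v)\tag{4}$$
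for all $a\in\{1,\sigma\}$, $p\in P$, $j\ge0$ and $v\in V$.

The test needs no new queries. By Lemma 1, it suffices to check the exponents below the total number of states of $H$ and $A_a$. Thus a failure, if there is one, is found with $j<2n$.

**Example 1.** Let $\sigma=100$ and let $L_*=[40,100]$, viewed as a set of one-letter strings. The first hypothesis rejects everything. It fails the test, because $A_\sigma$ predicts that the letter $100$ is accepted. For $L_*=[40,60]$ the same hypothesis passes the test, but this target has two boundaries.

### 3.3. Proposed Algorithm

Counterexamples and failed tests are treated in the same way.

**Definition 7.** Let $x_0\in B\cup\{\varepsilon\}$. Let $q_0=x_0$ if $x_0\in B$, and $q_0=q_\varepsilon$ if $x_0=\varepsilon$; the two cases agree when $\varepsilon\in B$. A triple $(x_0,y,v)$ with $y\in\Sigma^*$ and $v\in V$ is a *discrepancy* if
$$\mathrm{MEM}(x_0yv)\neq\mathrm{MEM}(\delta(q_0,y)\cdot v).$$

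**Lemma 3.** Given a discrepancy $(x_0,y,v)$, the learner can either make a correction or call Record. Excluding the cost of these two operations, this takes $\mathrm O(|V|+\log(|y|+2))$ MQs, plus $\mathrm O(\log\sigma)$ MQs if Record is called.

*Proof.* Write $y=c_1\cdots c_\ell$ and $q_i=\delta(q_0,c_1\cdots c_i)$. Define
$$x_{i+1}=\begin{cases}x_i\cdot1&\text{if }q_i\text{ is plain},\\ q_i\cdot\mu(q_i,c_{i+1})&\text{if }q_i\in B.\end{cases}$$
By induction, $x_i=p\cdot1^j$ and $q_i=\langle f^j(\iota(p))\rangle$ for some known $p\in P$ and $j$. The only possible exception is $i=0$ with $x_0=q_0$. Hence, whenever $\mathrm{col}(x_i)\ne\mathrm{col}(q_i)$, we have a wrong prediction of $A_1$ and can make a correction. We compare these colors for just two indices, and continue only if they agree.

First compare them for the index $\ell$. Put $\alpha(i)=\mathrm{MEM}(x_ic_{i+1}\cdots c_\ell v)$. Then $\alpha(0)\neq\mathrm{MEM}(q_\ell v)=\alpha(\ell)$, so binary search finds $i$ with $\alpha(i)\ne\alpha(i+1)$. Compare the colors for this $i$ too. Put $x=x_i$, $q=q_i$, $c=c_{i+1}$ and $z=c_{i+2}\cdots c_\ell v$. We now have $\mathrm{col}(x)=\mathrm{col}(q)$.

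Suppose that $q$ is plain. Then $\mathrm{MEM}(xcz)\ne\mathrm{MEM}(x\cdot1\cdot z)$, and the color of $x$ does not occur in $B$. Binary search in $[1,c]$ gives a boundary $c'$ of $x$ with witness $z$. Call $\mathrm{Record}(x,c',z)$.

Suppose that $q\in B$, and put $b=\mu(q,c)$. Then $\mathrm{MEM}(xcz)\ne\mathrm{MEM}(qbz)$, so one of the following holds.

- $\mathrm{MEM}(qcz)\ne\mathrm{MEM}(qbz)$. Binary search gives a boundary $c'\in[b+1,c]$ of $q$ with witness $z$. By the definition of $b$, we have $c'\notin C_q$. Call $\mathrm{Record}(q,c',z)$.
- $\mathrm{MEM}(qcz)\ne\mathrm{MEM}(xcz)$. Since $\mathrm{bd}(x)=\mathrm{bd}(q)\neq\emptyset$, we already know a boundary $c'$ of $x$ and a witness $y'$. Add $cz$ to $V$, after which the color of $x$ does not occur in $B$. Call $\mathrm{Record}(x,c',y')$. □

We call this procedure Resolve. Algorithm 1 is the complete learner.

**Algorithm 1** Proposed Algorithm

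```text
 1  B := ∅;  P := V := {ε};  w := ε;  build and settle both tables
 2  loop
 3    if B is not closed then
 4      take z ∈ S violating closedness, and c ∈ bd(z) with witness y
 5      Record(z, c, y)
 6    else
 7      construct H
 8      if (4) fails, with (a, p, j, v) a failure of least j, then
 9        if A_a(p, j, v) ≠ MEM(p a^j v) then correct the table of a
10        else if p = ε then Resolve(ε, a^j, v)
11        else write p = s·e and Resolve(s, e·a^j, v)
12      else if H misclassifies w then Resolve(ε, w, ε)
13      else
14        ask an EQ on H
15        if the answer is yes then return H
16        else w := the counterexample
```

The arguments of Resolve on Lines 10–12 are discrepancies by construction. The following lemma is the reason why a counterexample pays for two boundaries.

**Lemma 4.** Let $H$ and $H'$ be the hypotheses of two EQs, with $H'$ the later one, and use primes for the later data. Suppose that

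1. $A'_a$ agrees with $A_a$ on all triples of $P,V$, for both $a\in\{1,\sigma\}$, and
2. $\sum_{s\in B'}|C'_s|\le\sum_{s\in B}|C_s|+1$.

Then $L(H)=L(H')$.

*Proof.* In this proof, $\mathrm{col}$ and $\mathrm{bd}$ always refer to the earlier set $V$. For a state $t$ of either hypothesis, let $\mathrm{seq}_a(t)$ be the infinite sequence of the colors of the states reached from $t$ by $\varepsilon,a,a^2,\dots$ in that hypothesis. For $t\in Q$ and $t'\in Q'$, write $t\sim t'$ if $\mathrm{seq}_a(t)=\mathrm{seq}_a(t')$ for both $a\in\{1,\sigma\}$. We first establish four facts.

(a) *We have $q_p\sim q'_p$ for all $p\in P$, and $s\sim s$ for all $s\in B$.* The first claim holds because both hypotheses pass the test and the predictions are unchanged. The second follows because $s\cdot1$ and $s\cdot\sigma$ belong to $P$.

(b) *Let $t\in Q$ and $t'\in Q'$ have the same color. If $t'$ is plain, so is $t$. If $t'\in B$, then $t=t'$.* A plain $t'$ shows no boundary on $V'$, hence none on $V$, so $\mathrm{bd}(t)=\emptyset$. If $t'\in B$, then $t$ has the color of a member of $B$, so $t\in B$ and (I1) applies.

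(c) *If two states of $H$ have the same $\mathrm{seq}_a$ for one $a\in\{1,\sigma\}$, then they do for both.* Read $aaa\cdots$ from the two states. The colors agree, so either both runs stay plain forever, or they first enter $B$ at the same time and in the same state. Until then, neither run depends on the letters read.

(d) *Suppose that every member of $B'$ is $\sim$-related to some state of $H$. If $t\in Q$ and $t'\in Q'$ satisfy $\mathrm{seq}_a(t)=\mathrm{seq}_a(t')$ for one $a\in\{1,\sigma\}$, then $t\sim t'$.* Read $aaa\cdots$ from $t$ and $t'$. By (b), both runs are plain, and thus independent of the letters, until the second enters $B'$. If it never does, we are done. Otherwise let $u$ and $u'$ be the two states at that time, and choose $u_0\sim u'$. Then $\mathrm{seq}_a(u)=\mathrm{seq}_a(u')=\mathrm{seq}_a(u_0)$. By (c) we get $u\sim u'$, and hence $t\sim t'$.

We now show that $t\sim t'$ implies $\delta(t,c)\sim\delta'(t',c)$ for every $c\in\Sigma$.

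*Case 1: $t'$ is plain.* By (b), $t$ is plain too. Both states ignore the letter, so the sequences of their successors are obtained by deleting the first term.

*Case 2: $t'\in B$.* By (b), $t=t'$; call this state $s$. Let $[l,h]$ be the interval of $C_s$ containing $c$. By assumption 2, $C'_s$ cuts it into at most two pieces. So $c$ lies in the same piece as some $e\in\{l,h\}$. By (a),
$$\delta(s,c)=q_{s\cdot e}\sim q'_{s\cdot e}=\delta'(s,c).$$

*Case 3: $t'\in B'\setminus B$.* By assumption 2, $B'=B\cup\{t'\}$ and $C'_{t'}=\{c_0\}$ for some $c_0$. The premise of (d) holds by (a) and $t\sim t'$. Put $a=1$ if $c<c_0$, and $a=\sigma$ otherwise. Then $\delta'(t',c)=\delta'(t',a)$.

We also have $\delta(t,c)=\delta(t,a)$. This is clear if $t$ is plain. If $t\in B$, then $\emptyset\ne\mathrm{bd}(t)=\mathrm{bd}(t')\subseteq\{c_0\}$, so (I2) gives $C_t=\{c_0\}$. Finally, $\delta(t,a)$ and $\delta'(t',a)$ have the same $\mathrm{seq}_a$, so they are related by (d).

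The initial states are related by (a). Related states agree on acceptance because $\varepsilon\in V$. Therefore $L(H)=L(H')$. □

### 3.4. Query Complexity

All bounds below hold for every finite initial part of a run, so they also prove termination.

**Lemma 5.** Let $G$ be the maximum number of non-overlapping jumps of one table. Then $G\le\eta n/2$ and $G\le\eta k/2+\mathrm O(\lambda)$.

*Proof.* Let $T\ge2$ be the last value of $\tau$. There are at most $G$ corrections, so (3) gives $T\le7k+2+G$. Let $r_1<\dots<r_G$ be the values of $r$ at the starts of the jumps, and put $r_{G+1}=n$. Then
$$r_{i+1}\ge r_i+D\big(1+(r_i/T)^{1+\eta}\big).$$
In particular, $G\le n/D\le\eta n/2$. For the second bound, we count the $r_i$ in three ranges.

- At most $T/D+1$ of them are smaller than $T$.
- For each integer $s\ge0$, at most $2^{-s\eta}T/D+1$ of them satisfy $2^sT\le r_i<2^{s+1}T$. At most $(4/\eta)\log T$ values of $s$ are needed to cover the range from $T$ up to $T^{4/\eta}$.
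- If $r_i\ge T^{4/\eta}$, then $T^{1+\eta}\le T^2\le r_i^{\eta/2}$, so $r_{i+1}\ge r_i^{1+\eta/2}$. This happens $\mathrm O(\lambda)$ times.

Summing, and using $(4/\eta)\log T\le T/D+\mathrm O(1)$, we get
$$G\le\frac{\beta T}{D}+\mathrm O(\lambda)\le\frac{\eta}{28}(7k+G)+\mathrm O(\lambda)\le\frac{\eta k}4+\frac G2+\mathrm O(\lambda).$$
The second bound follows. □

Write $G_1$ and $G_\sigma$ for these numbers for the two tables.

*Equivalence queries.* Consider two consecutive EQs. Because of Line 12, the second hypothesis classifies the counterexample to the first correctly, so their languages differ. By Lemma 4, either a prediction has changed or $\sum_s|C_s|$ has grown by at least two. In the former case, the interval between the two EQs is a jump of one of the tables. The number of EQs is therefore at most
$$\lfloor k/2\rfloor+G_1+G_\sigma+1.\tag{5}$$

*Membership queries outside the tables.* Every iteration of the loop asks an EQ, calls Record, or makes a correction. There are at most $k$ calls of Record and at most $G_1+G_\sigma$ corrections, including those made while settling. Hence there are $\mathrm O(\kappa)$ iterations.

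Every discrepancy has $|y|\le\max\{m,2n\}$, and $|V|=\mathrm O(n)$. By Lemma 3, all calls of Resolve together take $\mathrm O(\kappa(n+\log m)+k\log\sigma)$ MQs. The corrections take $\mathrm O(\kappa n)$ MQs, and the colors of $B$ take at most $|B||V|=\mathrm O(\kappa n)$.

*Membership queries for the tables.* Fix one table. For $p\in P$ and $w\in W$, let $\Delta(p,w)$ be the largest slack in force while both are present. Every entry ever needed for this pair is $\mathrm{MEM}(pa^jw)$ for some $j<n_p+m_w+\Delta(p,w)$, where $n_p$ and $m_w$ have their last values. So the number of MQs is at most
$$|W|\sum_pn_p+|P|\sum_wm_w+\sum_{p,w}\Delta(p,w).\tag{6}$$
By (3) and Lemma 5, $T=|P|+|W|=\mathrm O(\kappa)$ and $|W|=\mathrm O(n)$. By (2), the first two terms are $\mathrm O(\kappa n)$.

For the third term, number the members of $P$ and $W$ together from $1$ to $T$ in order of insertion. At most $i$ pairs $(p,w)$ have their later member numbered $i+1$. The slack is recomputed after every insertion, so such a pair has $\Delta(p,w)\le\varphi(n,i)$. Hence
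$$\sum_{p,w}\Delta(p,w)\le(D+1)|P||W|+D\sum_{i=1}^{T}i\,(n/i)^{1+\eta}=\mathrm O\big(\kappa n+\kappa^{1-\eta}n^{1+\eta}\big).$$

*Running time.* An iteration increases the maximum length of a string in $B\cup P\cup V$ by $\mathrm O(m+n)$, and all table exponents are $\mathrm O(n^2)$. Thus all strings and tables have polynomial size, and the learner runs in time polynomial in $n$, $k$, $m$ and $\log\sigma$. Its output accepts $L_*$ and has at most $n$ states, so it is minimum.

We have proved our main result.

**Theorem 1.** For every fixed rational $\eta\in(0,1/2]$, Algorithm 1 learns the minimum DFA of $L_*$ in polynomial time. It asks at most
$$\lfloor k/2\rfloor+\min\{\,\eta n+1,\ \eta k+\mathrm O(\lambda)\,\}$$
EQs and
$$\mathrm O\big(\kappa(n+\log m)+\kappa^{1-\eta}n^{1+\eta}+k\log\sigma\big)$$
MQs, where $\lambda=\log\log(n+3)$ and $\kappa=k+\lambda$.

The number of EQs is an integer no larger than $k/2+n/2+1$, so it never exceeds $n+k$. Moreover, $\kappa=\mathrm O(n+k)$ and $\kappa^{1-\eta}n^\eta\le\kappa+n$. Thus Theorem 1 implies both bounds of [4] for all values of the parameters.

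A larger slack removes $\eta$ from the number of EQs.

**Theorem 2.** With $\varphi(r,\tau)=r^2$, Algorithm 1 runs in polynomial time and asks at most $\lfloor k/2\rfloor+2\lambda+3$ EQs and $\mathrm O(\kappa^2n^2+\kappa\log m+k\log\sigma)$ MQs.

*Proof.* Lemmas 2–4 do not depend on $\varphi$. In the proof of Lemma 5 we now have $r_{i+1}>r_i+r_i^2$. If $G\ge1$, this gives $n\ge2^{2^{G-1}}$, so $G\le\lambda+1$. The EQ bound follows from (5). The third term of (6) is at most $|P||W|n^2=\mathrm O(\kappa^2n^2)$, and the other estimates are unchanged. □

### 3.5. Lower Bounds

In this subsection, learners are deterministic but may use unlimited time and arbitrary hypotheses. The proofs are adversary arguments in the tradition of [10], [11].

Call a learner *polynomial* if there is an integer $d\ge1$ such that, at every moment of every run, it has asked at most $(n+k+m+\log\sigma)^d$ MQs. The learners of Theorems 1 and 2 are polynomial.

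**Theorem 3.** For every polynomial learner and all $n_0\ge4$ and $k_0\ge0$, there are $\sigma=(n_0+k_0)^{\mathrm O(1)}$, a target with $n\le n_0$ and $k\le k_0$, and a teacher that force more than $\lfloor k_0/2\rfloor$ EQs. If $k_0$ is bounded by a fixed polynomial in $n_0$, they force $\lfloor k_0/2\rfloor+\Omega(\log\log n_0)$ EQs.

*Proof.* Take $\sigma=(n_0+k_0)^{d'}$, where the constant $d'$ is so large that
$$\sigma>(2n_0+k_0+\log\sigma)^d+k_0.$$
For $N\ge1$, $Y\subseteq[2,N]$ and $X\subseteq\Sigma$, let
$$L(Y,X)=\{\,w\mid|w|\in Y\,\}\cup X.$$
This language has at most $N+3$ states. Only its initial state can have boundaries, and it has at most $2|X|$.

The teacher starts with $Y=X=\emptyset$ and answers MQs according to the current $L(Y,X)$. It never changes the membership of a string that has been asked or returned. Thus the dialogue is always valid for the current language, and the learner's MQ bound applies to that language.

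Put $N_0=\lceil\log\sigma\rceil+3$ and $N_i=N_{i-1}^{2d+1}$. Let $t$ be the largest positive integer with $N_t+3\le n_0$, or $0$ if there is none. Consider the $i$-th EQ, where $i\le t$. Inductively, $Y\subseteq[2,N_{i-1}]$, $X=\emptyset$ and $m\le N_{i-1}$. So the learner has asked at most
$$(2N_{i-1}+3+\log\sigma)^d\le N_{i-1}^{2d}$$
MQs, and it has received $i-1\le N_{i-1}$ counterexamples. Hence some $\ell\in[2,N_i]$ is the length of none of these strings. The teacher returns $1^\ell$, and adds $\ell$ to $Y$ exactly when the hypothesis rejects $1^\ell$.

For each of the next $\lfloor k_0/2\rfloor$ EQs, the teacher returns a one-letter string $c$ that has been neither asked nor returned. It adds $c$ to $X$ exactly when the hypothesis rejects $c$. Throughout this phase $n\le n_0$, $k\le k_0$ and $m\le n_0$, so such a $c$ exists by the choice of $\sigma$.

Thus the first $t+\lfloor k_0/2\rfloor$ EQs all fail. If $k_0$ is polynomially bounded in $n_0$, then $N_0=\mathrm O(\log n_0)$. Since $N_{t+1}>n_0-3$ and $\log N_{t+1}=(2d+1)^{t+1}\log N_0$, we obtain $t=\Omega(\log\log n_0)$. □

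**Theorem 4.** Let $n_0\ge4$ and $\sigma\ge k_0+1$. Suppose that a learner asks at most $e$ EQs on every target with $n\le n_0$ and $k\le k_0$. Then some such target and teacher force at least $(k_0-e)(n_0-3)$ MQs.

*Proof.* For $g:[1,k_0+1]\to[0,n_0-3]$, let
$$L_g=\{\,c\cdot u\mid c\in\Sigma,\ |u|=g(\min\{c,k_0+1\})\,\}.$$
This language has at most $n_0$ states and $k_0$ boundaries. For each $i$, the teacher keeps a set $J_i$ of possible values of $g(i)$, initially $[0,n_0-3]$.

Consider an MQ on $c\cdot u$, and let $i=\min\{c,k_0+1\}$. If $|J_i|>1$, the teacher answers $-$ and removes $|u|$ from $J_i$. All other MQs have a determined answer. On an EQ, if some $J_i$ contains distinct values $j,j'$, the teacher returns $i\cdot1^j$. It sets $J_i=\{j'\}$ if the hypothesis accepts this string, and $J_i=\{j\}$ otherwise. Once all the sets are singletons, it answers according to the remaining target.

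Every choice of $g(i)\in J_i$ is consistent with the dialogue, and no EQ succeeds before all $k_0+1$ sets are singletons. At most $e$ sets are reduced by EQs. Each of the others takes at least $n_0-3$ MQs. □

## 4. Discussion

Theorems 2 and 3 show that, with polynomially many MQs, the worst-case number of EQs for regular languages over a large ordered alphabet is
$$\lfloor k/2\rfloor+\Theta(\log\log n)$$
whenever $k$ is polynomially bounded in $n$. The coefficient $1/2$ is optimal without this restriction. Theorem 1 comes arbitrarily close to that coefficient while staying within the MQ bound of [4].

The MQ bound of Theorem 1 is also close to optimal for so few EQs. Let $\eta\le1/4$, and let $k$ exceed a sufficiently large constant multiple of $\lambda$. The learner then asks at most $7k/8$ EQs, so by Theorem 4 any learner with the same guarantee needs $\Omega(kn)$ MQs. Apart from the terms $k\log m$ and $k\log\sigma$ spent on binary searches, ours asks $\mathrm O(kn(1+n/k)^\eta)$. This is tight when $k=\Omega(n)$.

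We do not know whether the factor $(1+n/k)^\eta$ is needed for smaller $k$, or how many MQs are required to attain the coefficient $1/2$ exactly. Our test also relies on the largest letter $\sigma$, so unlike the algorithm of [4] it does not apply directly to $[1,\infty)$. It would be interesting to find an analogous test for vectors of integers, with the corners of a box in place of the two extreme letters.

## References

[1] D. Angluin, "Learning regular sets from queries and counterexamples," *Information and Computation*, vol. 75, no. 2, pp. 87–106, 1987.

[2] R. L. Rivest and R. E. Schapire, "Inference of finite automata using homing sequences," *Information and Computation*, vol. 103, no. 2, pp. 299–347, 1993.

[3] I. Mens and O. Maler, "Learning regular languages over large ordered alphabets," *Logical Methods in Computer Science*, vol. 11, no. 3, 2015.

[4] K. Chubachi, Diptarama, R. Yoshinaka, and A. Shinohara, "Query learning of regular languages over large ordered alphabets," in *1st Workshop on Learning and Automata (LearnAut)*, 2017.

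[5] S. Drews and L. D'Antoni, "Learning symbolic automata," in *TACAS*, 2017.

[6] G. Argyros and L. D'Antoni, "The learnability of symbolic automata," in *CAV*, 2018.

[7] K. Chubachi, D. Hendrian, R. Yoshinaka, and A. Shinohara, "Query learning algorithm for residual symbolic finite automata," arXiv:1902.07417, 2019.

[8] K. Irie, M. Waga, and K. Suenaga, "Active learning of symbolic Mealy automata," in *ICTAC*, 2025, arXiv:2509.14694.

[9] S. Hagedorn, M. Muñoz, C. Riveros, and R. Toro Icarte, "Active learning of symbolic automata over rational numbers," arXiv:2511.12315, 2025.

[10] J. L. Balcázar, J. Díaz, R. Gavaldà, and O. Watanabe, "The query complexity of learning DFA," *New Generation Computing*, vol. 12, 1994.

[11] N. H. Bshouty, S. A. Goldman, T. R. Hancock, and S. Matar, "Asking questions to minimize errors," in *COLT*, 1993.

[12] L. Kruger, B. Garhewal, and F. Vaandrager, "Lower bounds for active automata learning," in *ICGI*, PMLR vol. 217, 2023.

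[13] T. S. Chow, "Testing software design modeled by finite-state machines," *IEEE Transactions on Software Engineering*, vol. 4, no. 3, pp. 178–187, 1978.

[14] E. F. Moore, "Gedanken-experiments on sequential machines," in *Automata Studies*. Princeton University Press, 1956, pp. 129–153.

[15] J. L. Massey, "Shift-register synthesis and BCH decoding," *IEEE Transactions on Information Theory*, vol. 15, no. 1, pp. 122–127, 1969.
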